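\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand\inner[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for the forward-backward-forward algorithm
with extrapolation from the past and penalty scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We give a short, self-contained proof of Tongnoi's weak ergodic
convergence theorem for the forward-backward-forward penalty method with extrapolation
from the past, which solves $0\in Ax+Dx+N_C(x)$ in a real Hilbert space. Each iteration
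is assigned a quadratic function. Consecutive functions have an affine difference, so
they need to be compared at one point only, and at the resolvent point the comparison
takes one line. Geometrically, the method is a relative-error proximal method in a
product space. The proof covers the full range of step sizes, does not use their square
summability, and also gives strong convergence when $A$ is strongly monotone.

\textbf{keywords:} Tseng's algorithm, extrapolation from the past, penalty schemes,
monotone inclusion problems, ergodic convergence, Fitzpatrick function.

MSC(2010): 47H05, 47N10, 65K05

\section{Introduction}\label{sec:intro}

Penalty schemes treat a constraint set through an operator that vanishes on it, and so
avoid projections onto the set. We consider them for the inclusion
\begin{equation}\label{eq:problem}
0\in Ax+Dx+N_C(x),\qquad C=\zer B,
\end{equation}
in a real Hilbert space $\Hcal$. Here $A$ is maximally monotone, while $D$ and $B$ are
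monotone with Lipschitz constants $\eta^{-1}$ and $\mu^{-1}$.

Attouch, Czarnecki and Peypouquet \cite{ACP1,ACP2} studied such schemes, with step
sizes $\lambda_n>0$ and penalty parameters $\beta_n>0$, when $C$ is the set of
minimizers of a convex function. Bo\c{t} and Csetnek \cite{BC} passed to a monotone
operator $B$. Their hypotheses use its Fitzpatrick function $\varphi_B$:
\[
(H_{fitz})\ \begin{cases}
(i) & A+N_C \text{ is maximally monotone and } \zer(A+D+N_C)\neq\emptyset;\\[2pt]
(ii) & \sum_{n}\lambda_n\beta_n\Big[\sup\limits_{c\in C}
\varphi_B\big(c,\frac{p}{\beta_n}\big)-\sigma_C\big(\frac{p}{\beta_n}\big)\Big]<+\infty
\quad\text{for all } p\in\ran N_C;\\[2pt]
(iii) & (\lambda_n)\in\ell^2\setminus\ell^1.
\end{cases}
\]
Put $M_n=\lambda_n\beta_n/\mu+\lambda_n/\eta$. Under $(H_{fitz})$ and
$\limsup M_n<1$, they proved weak ergodic convergence of a penalized form of Tseng's
method \cite{Tseng}. Tongnoi \cite{Tongnoi} saved one evaluation of $B$ and $D$ per
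iteration by extrapolation from the past (see \cite{Popov,MT,BSCB}). The main result
there, \cite[Theorem 5]{Tongnoi}, is weak ergodic convergence under $(H_{fitz})$ and
$\limsup M_n<\frac12$. We follow the numbering of the arXiv version.

More recently, Dvurechensky, Marschner, Shtern and Staudigl \cite{DMSS} analysed
methods of the same family for hierarchical problems whose set-valued parts are
subdifferentials. Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH} studied an
accelerated reflected method with polynomial regularization parameters. These works
have different hypotheses or iterations, and the proof in \cite{Tongnoi} is the
simplest earlier proof of that theorem known to us.

That proof uses the energy $\|x_n-u\|^2+M_{n-1}^2\|y_{n-1}-y_{n-2}\|^2$, where $x_n$
and $y_n$ are the iterates of Algorithm 1 below. It shows that
$\sum\|y_n-y_{n-1}\|^2<+\infty$ and that the distances from $x_n$ to solutions
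converge. It then studies an auxiliary sequence of averages, and returns to the
required averages by a Cauchy--Schwarz estimate that needs $(\lambda_n)\in\ell^2$. It
also invokes the Opial--Passty lemma, a lemma on perturbed decreasing sequences, and
the maximal monotonicity of $A+D+N_C$.

We work instead with the functions
\begin{equation}\label{eq:E}
E_n(u)=\|x_n-u\|^2+\|x_n-y_{n-1}\|^2,\qquad u\in\Hcal,
\end{equation}
which contain no parameters. The whole effect of the extrapolation is captured by the
one-line estimate
\[
E_{n+1}(y_n)\le 4M_n^2\,E_n(y_n),
\]
and since $E_{n+1}-E_n$ is affine, no other point needs a Lipschitz estimate. The same
function then does three jobs. Its value at a solution is the energy. Its value at
$y_n$ measures the decrease of the energy and dominates $\|x_n-y_n\|^2$, so no further
estimate is needed to pass from $y_n$ to $x_n$. The difference of its values at two
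solutions shows that the cluster point is unique. The only theorem on monotone
operators that we use is Minty's, which is already needed to define the algorithm.

Several ingredients are borrowed. Energies with a memory term such as the one in
\eqref{eq:E} are familiar for Popov-type methods; see \cite{TN}, which treats Tseng's
method and its extrapolated version together. The affine identity is the usual one for
the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. The bound on
the penalty term comes from \cite{BC}, and the uniqueness argument is that of Opial
\cite{Opial} and Passty \cite{Passty}. Our contribution is the reduction of the
extrapolated step to the displayed relative-error estimate, and the short proof that
results.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:main} contains the
complete proof. Section \ref{sec:remarks}, on which the proof does not depend,
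explains its geometry.

\section{Preliminaries}\label{sec:prelim}

An operator $G:\Hcal\rightrightarrows\Hcal$ is \textit{$\gamma$-strongly monotone} if
$\inner{x-y}{v-w}\ge\gamma\|x-y\|^2$ whenever $v\in Gx$ and $w\in Gy$. We allow
$\gamma=0$, which means that $G$ is \textit{monotone}. A monotone operator is
\textit{maximally monotone} if it has no proper monotone extension. In that case
Minty's theorem \cite{Minty} states that for all $t>0$ and $x\in\Hcal$ there is exactly
one $u$ with $x-u\in tGu$. This point is denoted by $J_{tG}(x)$. We write
$\zer G=\{x:0\in Gx\}$ and $\ran G=\bigcup_x Gx$.

The \textit{support function} of a nonempty set $C$ is
$\sigma_C(p)=\sup_{c\in C}\inner{c}{p}$. The \textit{normal cone} $N_C(u)$ is
$\{p:\sigma_C(p)=\inner{u}{p}\}$ if $u\in C$, and is empty otherwise. The
\textit{Fitzpatrick function} of a monotone map $B:\Hcal\to\Hcal$ is
\[
\varphi_B(u,q)=\sup_{y\in\Hcal}\big\{\inner{u-y}{By}+\inner{y}{q}\big\}.
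\]
Let $\varepsilon_n(p)$ be the $n$-th term of the series in $(H_{fitz})(ii)$. If
$p\in N_C(u)$, then $u\in C$ and $\sigma_C(p/\beta_n)=\inner{u}{p/\beta_n}$, so the
definition of $\varphi_B$ gives
\begin{equation}\label{eq:fitz}
\lambda_n\inner{u-y}{\beta_nBy-p}\le\varepsilon_n(p)\qquad\text{for all }y\in\Hcal.
\end{equation}
The choice $y=u$ shows that $\varepsilon_n(p)\ge0$.

The \textit{weighted averages} of a sequence $(x_n)$ are
\begin{equation}\label{eq:avg}
z_n=\frac1{\tau_n}\sum_{k=0}^n\lambda_kx_k,\qquad\text{where }
\tau_n=\sum_{k=0}^n\lambda_k .
\end{equation}
If $\tau_n\to+\infty$, averaging preserves limits. We also recall that a bounded
sequence in $\Hcal$ has a weakly convergent subsequence, and hence converges weakly if
it has only one weak (sequential) cluster point.

\section{Convergence of the penalty scheme with extrapolation from the past}
\label{sec:main}

The problem and the algorithm are those of \cite{Tongnoi}.

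\medskip
\noindent\textbf{Problem 1:} Solve \eqref{eq:problem}, given a maximally monotone
operator $A:\Hcal\rightrightarrows\Hcal$ and monotone maps $D,B:\Hcal\to\Hcal$ with
respective Lipschitz constants $\eta^{-1}$ and $\mu^{-1}$, where $\eta,\mu>0$ and
$C=\zer B\ne\emptyset$.
\medskip

Write $T=A+D+N_C$ and $F_n=\lambda_n(D+\beta_nB)$. The map $F_n$ is Lipschitz
continuous with constant $M_n=\lambda_n\beta_n/\mu+\lambda_n/\eta$.

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 1}:
\[
\begin{aligned}
\text{Initialization}:&\quad x_0,\,y_{-1}\in\Hcal\text{ arbitrary}.\\
\text{For } n\ge0:&\quad y_n=J_{\lambda_nA}(x_n-F_ny_{n-1}),\\
&\quad x_{n+1}=y_n+F_ny_{n-1}-F_ny_n .
\end{aligned}
\]
\end{tcolorbox}

\noindent The first step says that $x_n-F_ny_{n-1}-y_n\in\lambda_nAy_n$. Together with
the second, it yields
\begin{equation}\label{eq:incl}
x_n-x_{n+1}\in\lambda_n(A+D+\beta_nB)y_n .
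\end{equation}
Both convergence theorems follow from one inequality for the functions $E_n$ in
\eqref{eq:E}.

\begin{lemma}\label{lem:key}
Let $A$ be $\gamma$-strongly monotone with $\gamma\ge0$. Let $w\in Tu$, and choose
$p\in N_C(u)$ with $w-p\in(A+D)u$. Then, for all $n\ge0$,
\begin{equation}\label{eq:key}
E_{n+1}(u)+(1-4M_n^2)E_n(y_n)+2\lambda_n\inner{y_n-u}{w}+2\gamma\lambda_n\|y_n-u\|^2
\le E_n(u)+2\varepsilon_n(p).
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz continuity of $F_n$ and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ give
\begin{equation}\label{eq:contract}
E_{n+1}(y_n)=2\|x_{n+1}-y_n\|^2\le2M_n^2\|y_{n-1}-y_n\|^2\le4M_n^2E_n(y_n).
\end{equation}
The function $E_{n+1}-E_n$ is affine with gradient $2(x_n-x_{n+1})$, so
\begin{equation}\label{eq:affine}
E_{n+1}(u)-E_n(u)=E_{n+1}(y_n)-E_n(y_n)+2\inner{u-y_n}{x_n-x_{n+1}}.
\end{equation}
By \eqref{eq:incl} and the $\gamma$-strong monotonicity of $A+D$, and then by
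\eqref{eq:fitz},
\begin{align*}
\inner{u-y_n}{x_n-x_{n+1}}+\gamma\lambda_n\|y_n-u\|^2
&\le\lambda_n\inner{u-y_n}{w-p+\beta_nBy_n}\\
&\le\lambda_n\inner{u-y_n}{w}+\varepsilon_n(p).
\end{align*}
Insert this and \eqref{eq:contract} into \eqref{eq:affine}.
\end{proof}

The next statement is \cite[Theorem 5]{Tongnoi} without the assumption
$(\lambda_n)\in\ell^2$.

\begin{theorem}\label{thm:weak}
Assume $(i)$ and $(ii)$ of $(H_{fitz})$, $\sum_n\lambda_n=+\infty$, and
$\limsup_{n}\big(\frac{\lambda_n\beta_n}{\mu}+\frac{\lambda_n}{\eta}\big)<\frac12$.
Then the averages $(z_n)$ in \eqref{eq:avg} of the iterates $(x_n)$ of
\textbf{Algorithm 1} converge weakly to a point of $\zer(A+D+N_C)$.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and $N$ such that $1-4M_n^2\ge\delta$ for $n\ge N$. We use
\eqref{eq:key} with $\gamma=0$.

Let $u\in\zer T$ and take $w=0$. By \eqref{eq:key}, the nonnegative sequence
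$E_n(u)+2\sum_{k\ge n}\varepsilon_k(p)$ decreases by at least $\delta E_n(y_n)$ at
each step $n\ge N$. Hence
\begin{equation}\label{eq:limits}
(E_n(u))\text{ converges for every }u\in\zer T,\qquad\text{and}\qquad E_n(y_n)\to0 .
\end{equation}
In particular, $(x_n)$ and $(z_n)$ are bounded, and $x_n-y_n\to0$.

Let $z$ be a weak cluster point of $(z_n)$. For any pair $(u,w)$ with $w\in Tu$,
summing \eqref{eq:key} from $N$ on shows that the sums
$\sum_{k=0}^n\lambda_k\inner{y_k-u}{w}$ are bounded above. Dividing by $\tau_n$ and
using $x_k-y_k\to0$, we get $\limsup_n\inner{z_n-u}{w}\le0$, and so
$\inner{z-u}{w}\le0$. Apply this to
\[
u=J_{\frac\eta2(A+N_C)}\big(z-\tfrac\eta2Dz\big),\qquad
w=\tfrac2\eta(z-u)-Dz+Du\in Tu .
\]
Since $D$ is $\eta^{-1}$-Lipschitz, $0\ge\inner{z-u}{w}\ge\eta^{-1}\|z-u\|^2$. Thus
$u=z$ and $w=0$, that is, $z\in\zer T$.

If $z'$ is also a weak cluster point of $(z_n)$, then by \eqref{eq:limits} the sequence
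\[
E_n(z)-E_n(z')=2\inner{x_n}{z'-z}+\|z\|^2-\|z'\|^2
\]
converges. By averaging, $\inner{z_n}{z'-z}$ converges. Its limit equals both
$\inner{z}{z'-z}$ and $\inner{z'}{z'-z}$, so $z'=z$. Therefore $z_n\rightharpoonup z$.
\end{proof}

Keeping the term with $\gamma$ gives the companion result \cite[Theorem 6]{Tongnoi}.

\begin{theorem}\label{thm:strong}
Under the assumptions of Theorem \ref{thm:weak}, let $A$ be $\gamma$-strongly monotone
with $\gamma>0$. Then $A+D+N_C$ has a unique zero, and $(x_n)$ converges strongly to it.
\end{theorem}

\begin{proof}
Let $u\in\zer T$. Summing \eqref{eq:key} with $w=0$ gives
$\sum_n\lambda_n\|y_n-u\|^2<+\infty$, so $\liminf_n\|y_n-u\|=0$. Since
\[
\|x_n-u\|^2\le E_n(u)\le2E_n(y_n)+2\|y_n-u\|^2,
\]
it follows from \eqref{eq:limits} that $E_n(u)\to0$ and $x_n\to u$. As $u$ was an
arbitrary zero, it is the only one.
\end{proof}

\section{Remarks on the proof and the hypotheses}\label{sec:remarks}

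\begin{remark}[The geometry]
In $\Hcal\times\Hcal$, put
\[
X_n=(x_n,\,x_n-y_{n-1}),\qquad Y_n=(y_n,0),\qquad
\mathbf T_n=(A+D+\beta_nB)\times N_{\{0\}}.
\]
Then $E_n(u)=\|X_n-(u,0)\|^2$. Since $N_{\{0\}}(0)=\Hcal$, relations \eqref{eq:incl}
and \eqref{eq:contract} become
\[
X_n-X_{n+1}\in\lambda_n\mathbf T_nY_n,\qquad \|X_{n+1}-Y_n\|\le2M_n\|X_n-Y_n\|.
\]
These are the conditions for a hybrid proximal extragradient step \cite{SS} for
$\mathbf T_n$ with relative error $2M_n$. The bound $M_n<\frac12$ is thus the usual
requirement that the relative error be less than one.
\end{remark}

\begin{remark}[Tseng's penalty scheme]
Replacing $y_{n-1}$ by $x_n$ in Algorithm 1 and in \eqref{eq:E} gives the
forward-backward-forward scheme of \cite{BC}, with $E_n(u)=\|x_n-u\|^2$. Relations
\eqref{eq:incl} and \eqref{eq:affine} are unchanged, and \eqref{eq:contract} becomes
$E_{n+1}(y_n)\le M_n^2E_n(y_n)$. The proofs above, with $M_n^2$ in place of $4M_n^2$,
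then give the convergence theorems of \cite{BC} for that scheme under $\limsup M_n<1$.
\end{remark}

\begin{remark}[Square summability]
Omitting $(\lambda_n)\in\ell^2$ admits new step sizes only when $B=0$. If $B\neq0$,
the closed convex set $C\ne\Hcal$ has a nonzero normal vector $p$ at some point $u$.
Take $y=u+\frac{\mu}{2\beta_n}p$ in \eqref{eq:fitz}. Since $Bu=0$, we have
$\beta_n\|By\|\le\frac12\|p\|$, and so
\[
\varepsilon_n(p)\ge\frac{\mu\lambda_n}{4\beta_n}\|p\|^2
\ge\frac{\lambda_n^2}{4M_n}\|p\|^2 .
\]
In this case $(H_{fitz})(ii)$ and the boundedness of $(M_n)$ already imply
$(\lambda_n)\in\ell^2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACP1}
Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Prox-penalization and splitting methods
for constrained variational problems. SIAM J. Optim. 21, 149--173 (2011)

\bibitem{ACP2}
Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Coupling forward-backward with penalty
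schemes and parallel splitting for constrained variational inequalities. SIAM J. Optim.
21, 1251--1274 (2011)

\bibitem{BSCB}
B\"ohm, A., Sedlmayer, M., Csetnek, E.R., Bo\c{t}, R.I.: Two steps at a time---taking
GAN training in stride with Tseng's method. SIAM J. Math. Data Sci. 4, 750--771 (2022)

\bibitem{BCCH}
Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for
hierarchical variational inequalities. Preprint, arXiv:2612.45819

\bibitem{BC}
Bo\c{t}, R.I., Csetnek, E.R.: Forward-backward and Tseng's type penalty schemes for
monotone inclusion problems. Set-Valued Var. Anal. 22, 313--331 (2014)

\bibitem{DMSS}
Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with
complexity guarantees for hierarchical variational inequalities. Preprint,
arXiv:2512.20791

\bibitem{MT}
Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions
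without cocoercivity. SIAM J. Optim. 30, 1451--1472 (2020)

\bibitem{Minty}
Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29,
341--346 (1962)

\bibitem{Opial}
Opial, Z.: Weak convergence of the sequence of successive approximations for
nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591--597 (1967)

\bibitem{Passty}
Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert
space. J. Math. Anal. Appl. 72, 383--390 (1979)

\bibitem{Popov}
Popov, L.D.: A modification of the Arrow--Hurwicz method for search of saddle points.
Math. Notes 28, 845--848 (1980)

\bibitem{SS}
Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point
algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7,
323--345 (1999)

\bibitem{Tongnoi}
Tongnoi, B.: The forward-backward-forward algorithm with extrapolation from the past
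and penalty scheme for solving monotone inclusion problems and applications.
arXiv:2306.16592 (2023); Numer. Algorithms, published online (2024)

\bibitem{TN}
Tran-Dinh, Q., Nguyen-Trung, N.: Revisiting extragradient-type methods -- Part 1:
Generalizations and sublinear convergence rates. Preprint, arXiv:2409.16859

\bibitem{Tseng}
Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings.
SIAM J. Control Optim. 38, 431--446 (2000)

\end{thebibliography}
\end{document}
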